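# The Leading Term of the Mixing Exponent for Independent Sets on Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics and the Dyer–Greenhill chain for the hardcore model with a fixed fugacity $\lambda>0$ on chordal graphs. For a fixed bound $b$ on the size of minimal separators, we show that the mixing time, in the worst case over $n$-vertex graphs and start states, is $n^{\frac13\log_2(1+b\lambda)+O(1)}$, where the $O(1)$ term is bounded by an absolute constant as $n\to\infty$. The previous upper bound, due to Bezáková and Sun, has exponent $4+\log_2(b\max\{1,\lambda\})$. We thus divide the leading coefficient by three and prove that it cannot be reduced further. With no bound on the separators, we show that the worst-case mixing time is $n^{(1/6+o(1))\log_2 n}$. The upper bounds use canonical paths that order the pieces of the graph according to their partition functions. The lower bounds use a recursive labeling of a binary tree of cliques.

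## 1 Introduction

The hardcore model on a graph $G$ with fugacity $\lambda>0$ gives each independent set $S$ a probability proportional to $\lambda^{|S|}$. The simplest way to sample from it is the Glauber dynamics, which inserts or deletes one vertex per step. Dyer and Greenhill [7] added a move that drags a vertex along an edge. The basic question about these chains is how their mixing time depends on the structure of $G$.

For bounded degrees, the answer is governed by the uniqueness threshold of the regular tree. Below it, sampling is efficient and the Glauber dynamics mixes rapidly [17, 1], and hardness sets in above it [16]. For arbitrary $\lambda$, polynomial mixing is known under width restrictions. Bordewich and Kang [4] treated related subset dynamics on graphs of bounded treewidth. Eppstein and Frishberg [9] and Chen [6] treated the hardcore model on these graphs, and Dyer, Greenhill, and Müller [8] treated bounded bipartite pathwidth.

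Bezáková and Sun [3] considered chordal graphs whose minimal separators have at most $b$ vertices, a class that allows arbitrarily large cliques. They bounded the mixing time of the Dyer–Greenhill chain by $O(n^{4+\log_2 b\bar\lambda})$, where $\bar\lambda=\max\{1,\lambda\}$, and asked about arbitrary chordal graphs. Marin [12] later bounded the mixing time of the Glauber dynamics in terms of the tree independence number. For a chordal graph with clique number $\omega$ and $\lambda\ge1$, that bound is $n^{O(\log\omega\lambda)}$. Marin also proved that quasi-polynomial time can be necessary when the tree independence number is bounded. Those results are stated up to a constant factor in the exponent.

We determine this factor for chordal graphs. The following hold for both chains and every fixed $\lambda>0$.

- For fixed $b$, the mixing time from every start state is $O(n^{17+\frac13\log_2(1+b\lambda)})$ (Theorem 1). On some graphs and from some start states it is $\Omega(n^{\frac13\log_2(1+b\lambda)-77})$ (Theorem 3).
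- Over all chordal graphs with at most $n$ vertices, the largest mixing time is $n^{(1/6+o(1))\log_2n}$ (Theorems 2 and 3). In particular, the polynomial congestion bound of [3] does not extend to all chordal graphs. In view of [12], the contribution here is the constant $1/6$ rather than the quasi-polynomial order.

We have not optimized the additive constants. Our exponent is smaller than that of [3] once $b\bar\lambda\ge2^{20}$, and for small $b\bar\lambda$ the earlier bound remains better. Our lower bounds concern the worst start state, not the particular start states used in [3].

Like [6, 9, 12], we recurse on balanced separators. Keeping a separator empty costs a factor of about $b\lambda$, and a direct recursion pays this factor each time the graph is halved. However, the two halves can be processed in either order, and the cost is shared between the two orders. A potential function shows that a good choice of orders pays only $(b\lambda)^{1/3}$ per halving. There are three complications: a graph may split into thirds instead of halves, a separator may meet both the initial and the final independent set, and the central clique may be much larger than $b$.

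For the lower bounds we follow Berger et al. [2] and Restrepo et al. [14], who obtain bottlenecks on trees from recursive functions of the leaves. The latter work uses a Boolean rule of Brightwell and Winkler [5]. To reach the coefficient $1/3$, we refine this rule to one with integer labels.

Our results concern these particular chains. Independent sets of chordal graphs can be counted, and hence sampled, in polynomial time by dynamic programming [13].

## 2 Preliminaries

Let $G=(V,E)$ have $n$ vertices. The hardcore distribution is $\pi(S)=\lambda^{|S|}/Z$, where $Z$ is the sum of $\lambda^{|S|}$ over the independent sets of $G$. We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$. All logarithms written $\log$ have base 2.

**Chordal graphs**

A graph is *chordal* if it has no induced cycle of length at least four. The maximal cliques of a chordal graph can be arranged in a *clique tree*, in which the cliques containing any given vertex form a subtree [10]. As in [3], $G$ has *separator bound* $b\ge1$ if its minimal vertex separators have size at most $b$. Equivalently, any two distinct maximal cliques share at most $b$ vertices. We need three standard facts.

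**Lemma 1.** *Let $G$ be chordal with separator bound $b$.*

*(i) For every $D\subseteq V$ there is a maximal clique $X$ such that each component of $G-X$ contains at most $|D|/2$ vertices of $D$.*

*(ii) If $X$ is a maximal clique and $C$ is a component of $G-X$, then $|N(C)|\le b$.*

*(iii) In an induced subgraph of $G$, an edge that lies in no triangle is a bridge.*

*Proof.* The maximal cliques meeting a component $C$ of $G-X$ lie in one branch of the clique tree at $X$. Hence $N(C)\subseteq X\cap X'$, where $X'$ is the neighbor of $X$ in that branch. This gives (ii). For (i), assign each vertex of $D$ to a maximal clique containing it, and take a centroid of the resulting weighted tree. For (iii), a shortest cycle through an edge is induced. ∎

**Markov chains**

Let $P$ be an ergodic chain that is reversible with respect to $\pi$. Its *mixing time* $\tau(\epsilon)$ is the least number of steps after which, from every start state, the total variation distance from $\pi$ is at most $\epsilon$.

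Given a path $\gamma_{IF}$ of transitions for every pair of states $I,F$, the *congestion* is
$$\varrho=\max_{(S,S')}\frac1{\pi(S)P(S,S')}\sum_{\gamma_{IF}\ni(S,S')}\pi(I)\pi(F)|\gamma_{IF}|.$$
The second eigenvalue of $P$ is at most $1-1/\varrho$ [15], and the least eigenvalue is at least $2\min_SP(S,S)-1$. Therefore [11, Chapter 12]
$$\tau(\epsilon)\le\left\lceil\max\Big\{\varrho,\frac1{\min_SP(S,S)}\Big\}\ln\frac1{\epsilon\min_S\pi(S)}\right\rceil.\tag{1}$$
Conversely, every set $\mathcal S$ of states with $0<\pi(\mathcal S)\le1/2$ gives [11, Chapter 7]
$$\tau(1/4)\ge\frac{\pi(\mathcal S)}{4\sum_{S\in\mathcal S,\,S'\notin\mathcal S}\pi(S)P(S,S')}.\tag{2}$$

## 3 Upper Bounds for Chordal Graphs

From an independent set $S$, the chain picks a uniformly random vertex $u$ and does the following.

- **Delete:** if $u\in S$, it removes $u$ with probability $1/(1+\lambda)$.
- **Insert:** if $u\notin S$ has no neighbor in $S$, it adds $u$ with probability $\lambda/(1+\lambda)$.
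- **Drag:** if $u\notin S$ has exactly one neighbor in $S$, it replaces this neighbor by $u$ with some fixed probability.

The chain is reversible with respect to $\pi$. All our results hold for any drag probability in $[0,1]$, and probability 0 gives the Glauber dynamics. Throughout this section $G$ is chordal, and our paths use only insertions and deletions.

### 3.1 Canonical paths for chordal graphs

The recursion has to connect two different hardcore distributions, so we begin with a more general problem.

A *task* $\mathcal T$ consists of sets $A,B\subseteq V$, a set $Q\subseteq A\oplus B$ of *pins*, and positive weights $w$ on the *ground set* $D=A\cup B$. We require that:

- a pin of $A$ has no neighbor in $A$, and a pin of $B$ has no neighbor in $B$;
- every vertex that is not a pin has weight $\lambda$.

Write $|\mathcal T|=|D|$ and $w(S)=\prod_{s\in S}w(s)$. The *initial sets* are the independent sets $I$ with $Q\cap A\subseteq I\subseteq A$. Let $Z_A$ be their total weight, and put $\mu_A(I)=w(I)/Z_A$. Define the *final sets* $F$, and $Z_B$ and $\mu_B$, in the same way from $B$. For $Y\subseteq D$, the task $\mathcal T|Y$ is obtained by intersecting $A,B,Q$ with $Y$.

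A *routing* joins every initial set $I$ to every final set $F$ by insertions and deletions, through independent sets. The path must change each vertex of $I\oplus F$ once and no other vertex. Let $\rho(\mathcal T)$ be the least number such that some routing satisfies
$$\Pr_{(I,F)\sim\mu_A\times\mu_B}\big[\text{the path moves between }S\text{ and }S\setminus\{s\}\big]\le\rho(\mathcal T)\,w(S)$$
for all independent $S\subseteq D$ and all $s\in S$.

Let $\mathcal T_0$ be the task with $A=B=V$ and no pins. Its paths have length at most $n$, and $\pi(S)P(S,S\setminus\{s\})=w(S)/(Zn(1+\lambda))$. So its best routing has congestion
$$\varrho\le(1+\lambda)\,n^2Z\,\rho(\mathcal T_0).\tag{3}$$

For small tasks we delete $I\setminus F$ and then insert $F\setminus I$. A move between $S$ and $S\setminus\{s\}$ then requires $S\subseteq I$ or $S\subseteq F$. If all weights are at most $w_{\max}$, this gives
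$$\rho(\mathcal T)\le2(1+w_{\max})^{|\mathcal T|-1}\max\{1/Z_A,1/Z_B\}.\tag{4}$$

We measure $\rho$ against a potential. For $x,y>0$ let
$$\Phi(x,y)=\max\Big\{x+y,\ \tfrac9{10}\max\{x,y\}+\tfrac76\min\{x,y\}\Big\}.$$
This function is symmetric, increasing, and homogeneous of degree one. It is at most $\frac{31}{30}(x+y)$, and it equals $x+y$ unless $3/5<x/y<5/3$. The small correction to $x+y$ is needed for splits into three nearly equal pieces.

Fix a parameter $W\ge8$ and put
$$\theta=\tfrac13\log W,\qquad M(\ell,\ell')=\Phi(\ell^{1/\theta},\ell'^{1/\theta})^\theta,\qquad\kappa(\mathcal T)=\frac{\rho(\mathcal T)}{M(1/Z_A,1/Z_B)}.$$
Then $W^{1/\theta}=8$. The function $M$ is also symmetric, increasing, and homogeneous of degree one, and
$$\max\{\ell,\ell'\}\le M(\ell,\ell')\le W\max\{\ell,\ell'\}.\tag{5}$$
Reversing the paths shows that exchanging $A$ and $B$ does not change $\kappa$.

We build routings with two operations. The first processes parts of the ground set one after another. Call an ordered partition $(Y_1,\dots,Y_r)$ of $D$ *admissible* if every edge between different parts has a pin of $A$ as its earlier end or a pin of $B$ as its later end. Put $\zeta(Y)=Z_{A\cap Y}/Z_{B\cap Y}$. The *levels* of the partition are $\ell_0=1/Z_A$ and $\ell_j=\ell_{j-1}\zeta(Y_j)$.

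**Lemma 2.** *For an admissible partition, $\ell_r=1/Z_B$ and*
$$\kappa(\mathcal T)\le\max_j\frac{M(\ell_{j-1},\ell_j)}{M(\ell_0,\ell_r)}\,\kappa(\mathcal T|Y_j).$$

*Proof.* An edge between different parts has its earlier end in $A\setminus B$ and its later end in $B\setminus A$. Hence $Z_A,Z_B,\mu_A,\mu_B$ factor over the parts.

Process the parts in order, each by its best routing. The earlier end of an edge between parts is absent before the later end can be inserted, so all states are independent.

A move at $S$ that changes a vertex of $Y_j$ determines $F$ on the earlier parts and $I$ on the later parts. Its probability is therefore at most $c_j\,\rho(\mathcal T|Y_j)\,w(S)$, where
$$1/c_j=\prod_{i<j}Z_{B\cap Y_i}\prod_{i>j}Z_{A\cap Y_i}.$$
By homogeneity, $c_jM(1/Z_{A\cap Y_j},1/Z_{B\cap Y_j})=M(\ell_{j-1},\ell_j)$. ∎

The second operation *exposes* a clique $K\subseteq D$, that is, it conditions on $I\cap K$ and $F\cap K$. It uses positive numbers $\delta(s)$, $s\in K$, with sum at most 1.

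Let $u$ be the vertex of $I\cap K$, with $u=\bot$ if there is none, and define $v$ in the same way from $F$. Write $\mu_A(u)$ and $\mu_B(v)$ for the probabilities of these outcomes. With $\delta(\bot)=1$, put
$$r_A(u)=\max\{\mu_A(u),\delta(u)\},\qquad r_B(v)=\max\{\mu_B(v),\delta(v)\}.$$
Each of $r_A$ and $r_B$ has sum at most 3. For an outcome $(u,v)$ of positive probability, we form the task $\mathcal T_{uv}$ as follows.

1. Replace $A$ by $A\setminus K$ if $u=\bot$, and by $A\setminus N(u)$ otherwise. Do the same for $B$ and $v$.
2. If $u=v\ne\bot$, delete this vertex from both sets.
3. Otherwise, make $u$ a pin of weight $w(u)/r_A(u)$ if $u\neq\bot$, and make $v$ a pin of weight $w(v)/r_B(v)$ if $v\ne\bot$.

Old pins keep their weights, since they occur with probability 1. A new pin $s$ has weight at most $\lambda/\delta(s)$. Every vertex of $K$ that remains in the ground set is a pin.

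**Lemma 3.** $\kappa(\mathcal T)\le9\max_{u,v}\kappa(\mathcal T_{uv})$.

*Proof.* Route the pairs with outcome $(u,v)$ as in $\mathcal T_{uv}$. If $u=v\ne\bot$, keep this vertex throughout. Let $\Gamma=M(1/Z_A,1/Z_B)\max_{u,v}\kappa(\mathcal T_{uv})$, and fix a move whose larger state is $S$.

For an outcome covered by step 3, the new partition functions are $Z_A\mu_A(u)/r_A(u)$ and $Z_B\mu_B(v)/r_B(v)$. So the potential grows by a factor of at most $r_A(u)r_B(v)/(\mu_A(u)\mu_B(v))$. The outcome therefore contributes at most $\Gamma\, r_A(u)r_B(v)\,w'(S)$ to the probability of the move, where $w'$ denotes the new weights.

If $S\cap K=\emptyset$, only such outcomes contribute, and $w'(S)=w(S)$. The total is at most $9\Gamma w(S)$.

If $S\cap K=\{s\}$, then $u=s$ or $v=s$. For $u=s\ne v$ we have $w'(S)=w(S)/r_A(s)$, so these outcomes contribute at most $3\Gamma w(S)$ in total. The same holds for $v=s\ne u$. For $u=v=s$, the potential grows by a factor of at most $\lambda/(\mu_A(s)\mu_B(s))$, and $w'(S\setminus\{s\})=w(S)/\lambda$. This outcome contributes at most $\Gamma w(S)$, so the total is at most $7\Gamma w(S)$. ∎

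### 3.2 Choosing the order

The coefficient $1/3$ comes from the constant $8=2^3$ in the next lemma.

**Lemma 4.** *For positive numbers the following hold.*

*(i) If $aa'=8xy$, then $\dfrac1{\Phi(x,a)}+\dfrac1{\Phi(x,a')}\ge\dfrac1{\Phi(x,y)}$.*

*(ii) $\Phi(4r^2,2r)\le3\,\Phi(r^3,1)$.*

*Proof.* We first show that
$$\frac1{\Phi(1,2s^2)}\ge\frac{2-s}{2+s}\qquad\text{for all }s>0.\tag{6}$$
We may assume $s<2$. Then
$$\frac{2+s}{2-s}-(1+2s^2)=\frac{2s}{2-s}(1-s)^2=:e(s)\ge0,$$
so we must show that the excess $\Phi(1,2s^2)-(1+2s^2)$ is at most $e(s)$. The excess is zero outside the following two ranges.

- If $1\le2s^2\le5/3$, the excess is $\frac16-\frac{s^2}5$. Here $e(s)\ge(1-s)^2$, and $(1-s)^2+\frac{s^2}5-\frac16=\frac65(s-\frac56)^2\ge0$.
- If $3/5\le2s^2\le1$, the excess is $\frac{s^2}3-\frac1{10}\le\frac1{15}$. For $\frac12\le s\le\frac23$ we have $e(s)\ge\frac23\cdot\frac19>\frac1{15}$. For $\frac23\le s\le2^{-1/2}$ we have $e(s)\ge(1-2^{-1/2})^2>\frac1{15}$.

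This proves (6).

For (i), scale so that $x=1$, and write $a=2s^2\le a'=2t^2$. Since $\Phi(1,y)\ge1+y$, it suffices to show that the left side is at least $1/(1+aa'/8)$.

Suppose $a'\ge2$. Then $\Phi(1,a')=1+a'$, and the claim is immediate if $s\ge2$. If $s<2$, then $1+s^2a'^2/4\ge sa'$ gives
$$\frac1{1+s^2a'/4}-\frac1{1+a'}\le\frac{a'(1-s^2/4)}{a'(1+s/2)^2}=\frac{2-s}{2+s},$$
and we apply (6).

Suppose $a'<2$, and put $q=st$. Then $s+t\le1+q$ and $aa'/8=q^2/2$. By (6), the left side is at least
$$\frac{8-2q}{4+2(s+t)+q}\ge\frac{8-2q}{6+3q}\ge\frac2{2+q^2}.$$
The last step holds because $(8-2q)(2+q^2)-2(6+3q)=2(1-q)^2(2-q)$.

For (ii), suppose first that $r\le5/6$. The left side is at most $\frac{31}{30}\cdot\frac{16}3r<5.6r$. By the AM–GM inequality, the right side is at least $3(r^3+\frac12+\frac12)\ge9\cdot4^{-1/3}r>5.6r$.

For $r\ge5/6$ the left side equals $4r^2+2r$. If $r\le1$, use
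$$3(r^3+1)-4r^2-2r=(1-r)(3+r-3r^2)\ge0.$$
If $r\ge1$, write $r=1.2+s$. The right side is at least $2.7r^3+3.5$, and
$$10\,(2.7r^3+3.5-4r^2-2r)=0.056+0.64s+(57.2+27s)s^2\ge0.056+0.64s+51s^2>0.\qquad∎$$

**Lemma 5.** *Let $x,y,z_1,z_2,z_3>0$ satisfy $yz_1z_2z_3\le8x$, and let $p_1,p_2,p_3\in[0,\frac12]$ have sum 1. Given an ordered partition of $\{1,2,3\}$ into blocks, let the value before the first block be $x$. Let the value after a block be $y\prod_jz_j$, where $j$ ranges over the elements of later blocks.*

*There is an ordered partition in which every block $J$ has $p_J:=\sum_{j\in J}p_j\le4/5$, and the values $a,a'$ before and after $J$ satisfy*
$$\Phi(a,a')\le\frac{\Phi(x,y)}{\max\{p_J,1/5\}}.$$

*Proof.* Increasing a $z_j$ cannot decrease any value, so assume $yz_1z_2z_3=8x$. Assume also that $z_1\ge z_2\ge z_3$ and $\Phi(x,y)=1$. Then $x+y\le1$, and $h:=\sqrt{8xy}\le\sqrt2$. Lemma 4(i) and symmetry give
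$$\Phi(x,h)\le2,\qquad\Phi(h,y)\le2.\tag{7}$$
Call a block *good* if it meets the requirements. A singleton block with $\Phi(a,a')\le2$ is good.

Suppose $z_3\le1$. Use the order $1,2,3$, whose values are $x,\ yz_2z_3,\ yz_3,\ y$. Since $z_2z_3\le z_1$, we have $yz_2z_3\le h$. So the first two blocks are good by (7). Since $x\ge yz_3^3/8$, the last block has
$$\Phi(yz_3,y)\le\frac{31}{30}\cdot\frac{1+z_3}{1+z_3^3/8}\le\frac{31}{30}\cdot\frac{16}9<2.$$

Now suppose that all $z_j>1$. Let $x_i=8x/z_i$, the value after a first block $\{i\}$. For each $i$ with $p_i\ge1/5$, try the partition into two blocks that ends with $\{i\}$. Its values are $x,\ yz_i,\ y$. If it fails, there are two possibilities.

- $\Phi(x,yz_i)>1/(1-p_i)$. Then Lemma 4(i) gives $\Phi(x,x_i)\le1/p_i$.
- $\Phi(yz_i,y)>1/p_i\ge2$. Then $yz_i>h$ by (7), so $x_i<h$ and $\Phi(x,x_i)\le2$.

We may therefore assume that
$$\Phi(x,x_i)\le1/p_i\qquad\text{whenever }p_i\ge1/5.\tag{8}$$

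For each $j$, consider the order $i,j,k$ with $i<k$. Its values are $x,\ x_i=yz_jz_k,\ yz_k,\ y$. As $(yz_k)^2\le y^2z_iz_k\le h^2$, the last block is good. By (8), the first block is good if $p_i\ge1/5$. For the middle block put
$$c_j=\Phi(x_i,yz_k)=yz_k\Phi(z_j,1).$$

If some $p_j<1/5$, use this $j$. Then $p_i\ge3/10$, so $x_i\le10/3$ by (8). Hence $c_j\le\frac{31}{30}(\frac{10}3+\sqrt2)<5$, and all blocks are good.

Otherwise it suffices to find $j$ with $p_jc_j\le1$. Let $r=(x/y)^{1/3}$ and $\bar z=(z_1z_2z_3)^{1/3}=2r$. We have $\Phi(z,1)\le\max\{1,z/\bar z\}\,\Phi(\bar z,1)$ for every $z$. The product $\prod_j\max\{1,z_j/\bar z\}$ equals $z_1/\bar z$ or $\bar z/z_3$, so it is at most $z_1/z_3$. By Lemma 4(ii),
$$c_1c_2c_3=y^3z_2z_3^2\prod_j\Phi(z_j,1)\le\big(y\bar z\,\Phi(\bar z,1)\big)^3=\big(y\,\Phi(4r^2,2r)\big)^3\le27.$$
Since $p_1p_2p_3\le1/27$, the required $j$ exists. ∎

**Corollary 1.** *Let $\mathcal T$ be a task with ground set $D$. Let $U$ be empty or consist of one pin of weight at most $W$.*

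*(i) Suppose $D\setminus U$ is partitioned into sets $D_1,D_2,D_3$, possibly empty, with no edges between them. Let $p_1,p_2,p_3\in[0,\frac12]$ have sum 1. Then there are $J\subseteq\{1,2,3\}$ with $p_J\le4/5$ and $Y\subseteq U\cup\bigcup_{j\in J}D_j$ such that, for $p=\max\{p_J,1/5\}$,*
$$\kappa(\mathcal T)\le p^{-\theta}\kappa(\mathcal T|Y).\tag{9}$$

*(ii) Suppose $|D|\le m$ and every component of $G[D]-U$ has at most $m/2$ vertices. Then (9) holds for some $p\in[\frac15,\frac45]$ and some $Y$ with $|Y|\le p(m-5)+5$.*

*Proof.* (i) By symmetry assume $U\subseteq A$. Put $x=Z_A^{-1/\theta}$, $y=Z_B^{-1/\theta}$, and $z_j=\zeta(D_j)^{-1/\theta}$. Then $yz_1z_2z_3=x\,w(U)^{1/\theta}\le8x$.

Merge and order the $D_j$ as in Lemma 5, and add $U$ to the first part. This partition is admissible, and its levels are the $\theta$-th powers of the values in Lemma 5. Now apply Lemma 2.

(ii) Start with the components as groups, and merge the two smallest groups as long as there are at least four. This yields three sets $D_j$, possibly empty, of size at most $m/2$. Choose $p_j\in[|D_j|/m,\frac12]$ with sum 1 and apply (i). Then $|Y|\le pm+1\le p(m-5)+5$. ∎

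### 3.3 Bounding the congestion

Corollary 1 allows one pin, whereas exposing a clique can produce two. Chordality lets us cut at only one of them.

**Lemma 6.** *Let $\mathcal T$ have ground set $D$ with $|D|\le m$, and let $X$ be a maximal clique. Suppose that every vertex of $D\cap X$ is a pin, and that every component of $G-X$ contains at most $m/2$ vertices of $D$. Then deleting at most one pin from $G[D]$ leaves components with at most $m/2$ vertices each.*

*Proof.* The clique $X$ contains at most one pin of $A$ and one pin of $B$. If $|D\cap X|\le1$, delete $D\cap X$.

Otherwise $D\cap X=\{u,v\}$, and a common neighbor of $u$ and $v$ lies in neither $A$ nor $B$. By Lemma 1(iii), $uv$ is a bridge of $G[D]$. One of its two sides, say that of $v$, has at most $m/2$ vertices. Delete $u$. The side of $v$ becomes a component, and all other components avoid $X$. ∎

Exposing a large clique can create pins heavier than $W$. The next lemma disposes of such pins immediately, at a higher price.

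**Lemma 7.** *Let $\mathcal T$ have ground set $D$ with $|D|\le m$, where $m\ge1$, and weights at most $W$. Let $X$ be a maximal clique.*

*(i) Suppose $G$ has separator bound $b$ and $W\ge b\lambda$. Then either $\kappa(\mathcal T)\le9W^3m^2$, or*
$$\kappa(\mathcal T)\le9W^3\,(m/|\mathcal T'|)^2\,\kappa(\mathcal T')$$
*for a nonempty task $\mathcal T'$ whose ground set lies in $C\cap D$ for one component $C$ of $G-X$. The task $\mathcal T'$ has weights at most $W$, and its pins are pins of $\mathcal T$.*

*(ii) If instead $W\ge m\lambda$, the same holds without the factors $m^2$ and $(m/|\mathcal T'|)^2$.*

*Proof.* Let $K=X\cap D$. For $s\in K$, let $m_s$ be the largest of 1 and the numbers $|C\cap D|$, where $C$ ranges over the components of $G-X$ with $s\in N(C)$. In case (i), Lemma 1(ii) gives
$$\sum_{s\in K}m_s\le|K|+b\sum_C|C\cap D|\le bm.$$
Expose $K$, with $\delta(s)=m_s/(bm)$ in case (i) and $\delta(s)=1/m$ in case (ii). Let $\mathcal T^*$ be the resulting task with the largest $\kappa$, and let $D^*$ be its ground set.

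The set $D^*\cap X$ consists of at most one initial pin $u$ and at most one final pin $v$. Such a pin $s$ has weight at most $W_s$, where $W_s=Wm/m_s$ in case (i) and $W_s=W$ in case (ii). By symmetry, assume that if $v$ exists, then $u$ exists and $m_u\ge m_v$.

Our parts are $\{u\}$, $\{v\}$, and the components of $G[D^*]-X$. We use the following observation. If sets are processed in increasing order of $\zeta$, the levels first decrease and then increase. So no level between them exceeds the larger of the two end levels.

Let $\ell$ be the larger of the two end levels of $\mathcal T^*$. We order the parts in three rounds, skipping a round whose pin does not exist.

1. Sort the components of $G[D^*]$ by $\zeta$. The levels between them are at most $\ell$.
2. Within the component $H_u$ containing $u$, put $\{u\}$ first, followed by the components of $H_u-u$ sorted by $\zeta$. Since $\zeta(\{u\})\le W_u$, the new levels are at most $\ell W_u$.
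3. Within the component $H_v$ of $H_u-u$ containing $v$, put the components of $H_v-v$ first, sorted by $\zeta$, and put $\{v\}$ last. Since $\zeta(\{v\})\ge1/W_v$, the new levels are at most $\ell W_uW_v$.

The partition is admissible, because $u$ precedes its neighbors and $v$ follows its neighbors.

A part in $H_v$ has at most $m_v$ vertices, and a part in $H_u$ has at most $m_u$ vertices. So the levels before and after any part $Y$ are at most $\ell(Wm/|Y|)^2$ in case (i), and at most $\ell W^2$ in case (ii). A task consisting of one pin $s$ has $\rho=1/w(s)$, and hence $\kappa\le1$. The claim follows from Lemmas 2 and 3 and inequality (5). ∎

**Lemma 8.** *Let $G$ have separator bound $b$. Put $W=2^{11}(1+b\lambda)$ and $\gamma=\theta+10$. Every task with weights at most $W$ satisfies*
$$\kappa(\mathcal T)\le W^{10}\max\{|\mathcal T|-5,1\}^\gamma.$$

*Proof.* We use induction on $m=|\mathcal T|$. For $m\le10$, inequalities (4) and (5) give $\kappa(\mathcal T)\le2(2W)^9\le W^{10}$.

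Let $m\ge11$, and choose $X$ for the ground set $D$ by Lemma 1(i). Call a component $C$ of $G-X$ *large* if $|C\cap D|>2^{-11}m$. Let $K$ be the set of vertices of $D\cap X$ that lie in $N(C)$ for some large $C$. By Lemma 1(ii), $|K|\le2^{11}b$.

Expose $K$ with $\delta=1/(2^{11}b)$, so that all weights remain at most $W$. Let $\mathcal T^*$ be any resulting task, with ground set $D^*$. We will find $p\in[\frac15,\frac45]$ and $Y$ such that $\kappa(\mathcal T^*)\le p^{-\theta}\kappa(\mathcal T^*|Y)$ and
$$\kappa(\mathcal T^*|Y)\le W^{10}\big(p(m-5)\big)^\gamma.\tag{10}$$
Since $9(4/5)^{10}<1$, Lemma 3 then completes the induction. Note that (10) follows from the induction hypothesis whenever $|Y|\le p(m-5)+5$.

If $|D^*\cap K|=2$, then $D^*\cap X$ consists of just these two pins. In this case Lemma 6 and Corollary 1(ii) give $p$ and $Y$.

Otherwise let $U=D^*\cap K$. Let $L$ be the set of vertices of $D^*$ in large components, and let $R=D^*\setminus(U\cup L)$. By the choice of $K$, there are no edges between $L$ and $R$. If $|R|\le m/2$, Corollary 1(ii) applies again.

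It remains to treat $|R|>m/2$. Apply Corollary 1(i) to $(R,L,\emptyset)$ with $(p_1,p_2,p_3)=(\frac12,\frac12,0)$. If $1\notin J$, then $|Y|\le pm+1$ and we are done. If $1\in J$, then $p=1/2$ and $Y\subseteq U\cup R$. Thus $Y$ has at most $2^{-11}m$ vertices in each component of $G-X$.

Apply Lemma 7(i) to $\mathcal T^*|Y$. Its first alternative gives (10), because $m^2\le((m-5)/2)^{10}$. In its second alternative, the induction hypothesis and $W^3=2^{9\theta}$ give
$$\kappa(\mathcal T^*|Y)\le9W^3m^2\cdot W^{10}(2^{-11}m)^{\gamma-2}=9\cdot2^{-68}\,W^{10}(m/4)^\gamma.$$
This implies (10), since $m/4\le(m-5)/2$. ∎

**Theorem 1.** *Let $G$ be an $n$-vertex chordal graph with separator bound $b$, and let $\lambda>0$. There is a constant $c_\lambda$, depending only on $\lambda$, such that for all $\epsilon\in(0,1)$,*
$$\tau(\epsilon)\le c_\lambda\,(1+b\lambda)^{11}\,n^{17+\frac13\log(1+b\lambda)}\ln(e/\epsilon).$$

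*Proof.* By (3), (5), and Lemma 8, we have $\varrho\le(1+\lambda)W^{11}n^{\theta+12}$, where $\theta=\frac{11}3+\frac13\log(1+b\lambda)$. Every state $S$ has
$$\ln\frac1{\pi(S)}\le n\ln\frac{1+\lambda}{\min\{1,\lambda\}},\qquad P(S,S)\ge\frac{\min\{1,\lambda\}}{n(1+\lambda)}.$$
The second bound comes from a rejected deletion if $S\ne\emptyset$, and from a rejected insertion if $S=\emptyset$. Now apply (1). ∎

Without a separator bound, we let $W$ decrease with the size of the task.

**Theorem 2.** *For fixed $\lambda>0$, every $n$-vertex chordal graph has*
$$\log\tau(1/4)\le\tfrac16\log^2n+O(\log^{3/2}n\,\log\log n).$$

*Proof.* Let $R_j\ge1$ be the least number such that $\rho(\mathcal T)\le R_j\max\{1/Z_A,1/Z_B\}$ for all tasks with no pins and at most $2^j+5$ vertices. By (4), $R_0=O(1)$.

Let $j\ge k\ge2$ and put $W=8(1+\lambda)2^j$, so that $W\ge\lambda(2^j+5)$. Consider a task with weights at most $W$ and at most $m$ vertices, where $5\le m\le2^j+5$. Choose $X$ by Lemma 1(i), and expose all of $X\cap D$ with $\delta=1/m$. By Lemmas 3 and 6 and Corollary 1(ii), we pass to a task with at most $p(m-5)+5$ vertices, for some $p\in[\frac15,\frac45]$. This step loses a factor $9p^{-\theta}$ in $\kappa$, adds at most two pins, and keeps all weights at most $W$.

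Start from a task without pins and with $m=2^j+5$. Repeat the step until the product of the $p$'s is at most $2^{-k}$. This takes at most $4k$ steps, and the final product exceeds $2^{-k}/5$. The total loss is at most $9^{4k}W^{1+k/3}$. We reach a task with at most $2^{j-k}+5$ vertices and at most $8k$ pins.

Next apply Lemma 7(ii) repeatedly, each time choosing $X$ by Lemma 1(i) for the set of pins. Each application at least halves the number of pins. After at most $4+\log k$ applications, either the first alternative has occurred or no pins remain. Using (5), we obtain
$$R_j\le W\cdot9^{4k}\,W^{1+k/3}\,(9W^3)^{4+\log k}\,R_{j-k}.$$
That is, $\log R_j\le\log R_{j-k}+jk/3+O(j\log k)$.

Take $k=\lceil\sqrt{\log n}\,\rceil$ and sum over $j=k,2k,\dots,k^2$. This gives
$$\log R_{k^2}\le k^4/6+O(k^3\log k)=\tfrac16\log^2n+O(\log^{3/2}n\,\log\log n).$$
By (3), $\varrho\le(1+\lambda)n^2R_{k^2}$. We conclude as in Theorem 1. ∎

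## 4 Lower Bounds for Chordal Graphs

### 4.1 A binary tree of cliques

Let $H\ge1$. Choose positive reals $\eta_0,\dots,\eta_H$ and positive integers $k_0,\dots,k_H$ with
$$\eta_0\le2^{-38},\qquad\eta_t/2\le\eta_{t+1}\le\eta_t,\qquad k_t\lambda\ge4\eta_t^{-6}.\tag{11}$$

Take a complete binary tree of height $H$, with the leaves at height 0. Replace each node of height $t$ by a clique of size $k_t$, and completely join the cliques of adjacent nodes. To each node of height $t$ attach $g_t$ *tails*, where $g_t$ is chosen below. A tail consists of a vertex joined to the whole clique of the node and a second vertex joined only to the first.

The graph arises from a tree by replacing vertices with cliques, so it is connected and chordal. Two distinct maximal cliques share at most $\max_tk_t$ vertices.

Call a node *occupied* if the independent set meets its clique, and *vacant* otherwise. A tail contributes a factor $1+\lambda$ at an occupied node and $1+2\lambda$ at a vacant one. So the occupied nodes follow the hardcore model on the tree with fugacity $k_t\lambda\sigma^{g_t}$ at height $t$, where $\sigma=\frac{1+\lambda}{1+2\lambda}\in(\frac12,1)$.

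Let $\nu_t$ be this model on a subtree of height $t$ taken by itself. Let $q_t$ be the probability that its top node is vacant, and let $\nu_t^0$ be $\nu_t$ conditioned on this event. With $q_{-1}=1$,
$$1/q_t=1+k_t\lambda\sigma^{g_t}q_{t-1}^2.$$

We choose $g_0,g_1,\dots$ in turn so that
$$\eta_t^2/2\le q_t\le\eta_t^2.$$
This is possible because $q_{t-1}\ge\eta_t^2/2$ and (11) give $q_t\le\eta_t^2$ when $g_t=0$. Each additional tail at most doubles $q_t$, and $q_t\to1$ as $g_t\to\infty$. Our choice has $k_t\lambda\sigma^{g_t}\ge1$. So, for fixed $\lambda$, a node and its tails have $O(k_t)$ vertices.

We now label the nodes. A leaf has label 1 if it is occupied and 0 otherwise. A node whose children have labels $i\le i'$ has label
$$\begin{cases}0&\text{if }i\text{ is odd},\\ i'+1&\text{if }i\text{ is even}.\end{cases}$$
Labels at height $t$ are at most $t+1$. A label is odd exactly when both children have even labels, so its parity follows the rule of Brightwell and Winkler [5]. Our bottleneck is the event that the root has label 0.

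### 4.2 Bounding the conductance

For an event $E$ about the leaves of a subtree of height $t$, define
$$\|E\|_{t,0}=\max\{\nu_t^0(E),\ \eta_t^{-2}\nu_t(E)\},\qquad\|E\|_{t,1}=\max\{\eta_t^{-3}\nu_t^0(E),\ \eta_t\nu_t(E)\}.$$
The second index is read modulo 2. Both quantities are monotone and subadditive in $E$. Write $E\times E'$ for the event that $E$ holds below one specified child and $E'$ below the other.

**Lemma 9.** *For every $i$,*
$$\|E\times E'\|_{t+1,i+1}\le8\eta_t\,\|E\|_{t,i}\|E'\|_{t,0},\qquad\|E\times E'\|_{t+1,0}\le8\eta_t^{-2}\,\|E\|_{t,i}\|E'\|_{t,i}.$$

*Proof.* Conditioning on the top node gives
$$\nu^0_{t+1}(E\times E')=\nu_t(E)\nu_t(E'),\qquad\nu_{t+1}(E\times E')\le\nu^0_t(E)\nu^0_t(E')+\eta_t^2\,\nu_t(E)\nu_t(E').$$
Divide these two probabilities by the product of the norms of $E$ and $E'$. The results are bounded as follows.

| Indices of the two norms | Bound for $\nu^0_{t+1}$ | Bound for $\nu_{t+1}$ |
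|---|---|---|
| $0,0$ | $\eta_t^4$ | $2$ |
| $1,0$ | $\eta_t$ | $2\eta_t^3$ |
| $1,1$ | $\eta_t^{-2}$ | $2$ |

Both claims follow from $\eta_t/2\le\eta_{t+1}\le\eta_t$. ∎

Put $\eta_{-1}=\eta_0$, $\Pi_{-1}=1$, and $\Pi_{t+1}=\eta_t\Pi_t$. Let $L_i$ be the event that the top label is $i$, and let $\mathrm{Even}$ be the event that it is even.

**Lemma 10.** *We have $\|\mathrm{Even}\|_{t,0}\le2$. For $0\le i\le t+1$, we have $\|L_i\|_{t,i}\le2\cdot32^i\,\Pi_t/\Pi_{t-i}$.*

*Proof.* Let $\alpha_t=\nu_t(\mathrm{Even})$ and $\beta_t=1-\nu_t^0(\mathrm{Even})$. Then $\alpha_0=q_0$, $\beta_0=0$, and
$$\beta_{t+1}=\alpha_t^2,\qquad\alpha_{t+1}\le2\beta_t+q_{t+1}.$$
Induction using (11) gives $\alpha_t\le2\eta_t^2$ and $\beta_t\le64\eta_t^4$. This proves the first claim, and also the second for $i=0$.

We have $\|L_1\|_{0,1}\le\eta_0$. Finally, $L_{i+1}\subseteq(L_i\times\mathrm{Even})\cup(\mathrm{Even}\times L_i)$. So Lemma 9 gives $\|L_{i+1}\|_{t+1,i+1}\le32\eta_t\|L_i\|_{t,i}$. ∎

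Fix a leaf. Compute the label of its ancestor at height $t$ twice, once with the label of this leaf set to 0 and once with it set to 1. For $0\le i\le t$, define two events:

- $\mathrm{Near}_t(i)$: the two results are $i$ and $i+1$, in either order;
- $\mathrm{Far}_t(i)$: the smaller result is $i$ and the larger is at least $i+2$.

Put
$$j_t(i)=\|\mathrm{Far}_t(i)\|_{t,i}+\eta_{t-i}^{-2}\,\|\mathrm{Near}_t(i)\|_{t,i}.$$

**Lemma 11.** *With $c=2^{37}$,*
$$j_t(i)\le J_t(i):=\eta_0^{-6}\,c^{t-i}\,32^i\,\Pi_t\Pi_{t-i}.$$

*Proof.* We use induction on $t$, starting from $j_0(0)=\eta_0^{-4}=J_0(0)$.

Suppose the two results at height $t$ are $i<i'$, and the sibling has label $s$. The two results at the parent differ only in the following cases.

- (a) $s\le i$ and $s$ is even. The results are $i+1$ and $i'+1$.
- (b) $i<s<i'$, and $i$ and $s$ are even. The results are $s+1$ and $i'+1$.
- (c) $s>i$, and $\min\{i',s\}$ and $i$ have different parities. One result is 0 and the other is at least 2.

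Case (a) preserves the difference of the results and the value of $t-i$. By Lemmas 9 and 10, it contributes at most $16\eta_tJ_t(i)=\frac12J_{t+1}(i+1)$ to $j_{t+1}(i+1)$.

In case (b), a given pair $(i,s)$ contributes at most $2\eta_{t-s}^{-2}\cdot8\eta_t\,J_t(i)\,\|L_s\|_{t,s}$ to $j_{t+1}(s+1)$. Since $s-i\ge2$, the ratio of this quantity to $J_{t+1}(s+1)$ is at most
$$c^{s-i}\,32^i\,\eta_{t-s}^{-2}\,\frac{\Pi_{t-i}}{\Pi_{t-s}}\cdot\frac{\Pi_t}{\Pi_{t-s}}\le(c\,\eta_{t-s})^s\le2^{-s}.$$
There are $s/2$ choices of $i$, so these ratios sum to at most $1/2$. Together with case (a), this proves the claim at height $t+1$ for all positive labels.

Case (c) accounts for all of $j_{t+1}(0)$, and it produces only the event $\mathrm{Far}_{t+1}(0)$. Put $d=s-i$. By Lemma 9, the pair $(i,s)$ contributes at most $8\xi\,J_t(i)\,\|L_s\|_{t,s}$, where
$$\xi=\begin{cases}\eta_t&\text{if }d\text{ is odd},\\ \eta_t^{-2}\,\eta_{t-i}^2&\text{if }d=2,\\ \eta_t^{-2}&\text{if }d\ge4\text{ is even}.\end{cases}$$
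For $d=2$ we used that the parity condition forces $i'=i+1$, so only $\mathrm{Near}_t(i)$ contributes.

Now $\Pi_{t-i}/\Pi_{t-s}=\eta_{t-i-1}\cdots\eta_{t-i-d}$, and $\eta_{t-k}\le\min\{2^k\eta_t,\eta_0\}$. So in all three cases
$$\xi\,\frac{\Pi_{t-i}}{\Pi_{t-s}}\le2^{4i+10}\,\eta_t^2\,\eta_0^{\max\{d-4,0\}}.$$
Using Lemma 10 and summing over $i$ and $d$, we get
$$\frac{j_{t+1}(0)}{J_{t+1}(0)}\le\frac{2^{14}}c\sum_{i\ge0}\Big(\frac{2^{14}}c\Big)^i\sum_{d\ge1}32^d\,\eta_0^{\max\{d-4,0\}}\le\frac{2^{14}\cdot2\cdot2^{22}}c=1.\qquad∎$$

**Corollary 2.** *On the graph of Section 4.1,*
$$\tau(1/4)\ge\frac{\eta_0^4}{16}\prod_{t=0}^{H-1}\big(2^{-38}\eta_t^{-2}\big).$$

*Proof.* Let $\mathcal S$ be the set of states in which the root has label 0. Then $\pi(\mathcal S)\le\alpha_H\le1/2$. The root has label 0 whenever both of its children have odd labels, so
$$\pi(\mathcal S)\ge q_H(1-\alpha_{H-1})^2\ge\eta_H^2/4.$$

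A step of the chain changes one vertex or two adjacent vertices. It therefore changes the label of at most one leaf. If the step leaves $\mathcal S$, then $\mathrm{Near}_H(0)\cup\mathrm{Far}_H(0)$ holds for that leaf. By a union bound over the leaves and Lemma 11, the sum in (2) is at most
$$2^H\eta_H^2\,J_H(0)=\eta_H^2\,\eta_0^{-4}\prod_{t=0}^{H-1}\big(2^{38}\eta_t^2\big).\qquad∎$$

**Theorem 3.** *Fix $\lambda>0$.*

*(i) For every fixed $b\ge1$, there are connected chordal graphs with at most $n$ vertices and separator bound $b$ on which*
$$\tau(1/4)=\Omega\big(n^{\frac13\log(1+b\lambda)-77}\big).$$

*(ii) There are connected chordal graphs with at most $n$ vertices on which*
$$\log\tau(1/4)\ge\tfrac16\log^2n-O(\log n\,\log\log n).$$

*Proof.* (i) If $b\lambda<2^{230}$, the exponent is negative and a single vertex suffices. Otherwise take $k_t=b$ and $\eta_t=(4/(b\lambda))^{1/6}$, which satisfy (11). The graph has $O(2^H)$ vertices, so we can take $H=\log n-O(1)$. Corollary 2 gives
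$$\tau(1/4)=\Omega\big(n^{\frac13\log(b\lambda/4)-38}\big),$$
which is stronger than the claim.

(ii) Take $\eta_t=2^{-38-t/6}$ and $k_t=\lceil4\eta_t^{-6}/\lambda\rceil=O(2^t)$. There are $2^{H-t}$ nodes of height $t$, so the graph has $O(H2^H)$ vertices. We can therefore take $H=\log n-O(\log\log n)$. Corollary 2 gives $\log\tau(1/4)\ge H(H-1)/6-O(1)$. ∎

Theorems 1 and 3(i) determine the worst-case exponent for separator bound $b$ up to an absolute additive constant. Theorems 2 and 3(ii) give the worst-case mixing time $n^{(1/6+o(1))\log n}$ for all chordal graphs. The exact exponent for given $b$ and $\lambda$ is not determined here, and our bounds say little about it when $b\lambda$ is small.
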